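\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\cto}{\mathrel{{\circ}\!{\to}}}
\newcommand{\cc}{\mathrel{{\circ}\!{-}\!{\circ}}}
\newcommand{\hto}{\rightsquigarrow}

\begin{document}

\title{Interventions and Markov Equivalence Classes\\ in Random DAG Models with Hidden Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a dense random directed acyclic graph (DAG) with all variables observed, the expected log-size of the Markov equivalence class and the expected number of interventions needed to identify the graph are bounded. We determine what happens when some variables are hidden. If each of the $n$ vertices of an ordered Erd\H{o}s--R\'enyi graph of diverging degree is hidden with a fixed probability $q$, there is an all-or-nothing transition at average degree $\min\{1,1/(2q)\}\ln n$. Below it, $o(n)$ single node interventions identify the maximal ancestral graph. Above it, almost every observed variable needs its own intervention. For larger degrees we find the limiting orientation of the true edges in the partial ancestral graph, which has three phases, and the limit of the normalized log-size of the equivalence class. At constant density, one hidden variable already raises the number of interventions from $O(1)$ to $\Theta(n)$ and the log-size of the class from $O(1)$ to $\Theta(n^2)$.
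\end{abstract}

\section{Introduction}

Conditional independences determine a causal DAG only up to its \emph{Markov equivalence class} (MEC), and the remaining ambiguity has to be resolved by experiments. In the worst case the class is huge and many experiments are needed. \citet{katz} asked what happens for a typical graph. For \emph{random order DAGs} of constant density, they proved that the expected log-size of the MEC and the expected number of interventions needed to identify the DAG converge to constants. They named two directions for further work: other levels of sparsity, and dropping causal sufficiency, the assumption that all common causes are measured.

Causal sufficiency can rarely be taken for granted. Without it, the object to be learned is a \emph{maximal ancestral graph} (MAG) on the observed variables. Its equivalence class is summarized by a \emph{partial ancestral graph} (PAG), the output of the FCI algorithm given perfect independence information \citep{smr,zhang}. The PAG therefore records the most that independence tests can say about each edge. It is natural to ask how much it typically says, and how many experiments are needed to learn the rest.

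We answer these questions for a random order DAG with $n$ vertices and density $\rho$ in which each vertex is hidden with probability $q$. Variants of this model are standard benchmarks for FCI \citep{colombo}. Our contributions are as follows.
\begin{enumerate}[itemsep=-2pt]
\item For fixed $q$ and $n\rho\to\infty$, we find a sharp threshold at $n\rho=\min\{1,1/(2q)\}\ln n$. There the fraction of observed variables that must be intervened on jumps from $0$ to $1$. At the same point the PAG stops orienting almost all true edges (Theorem~\ref{thm:sparse}).
\item For $n\rho\gg\ln n$, when vertices have at least of the order of $\ln n$ hidden parents, we determine how almost every true edge appears in the PAG. This gives closed formulas for the limiting fraction of oriented edges and for the normalized log-size of the MEC (Theorem~\ref{thm:phase}).
\item At constant density, one hidden variable forces $\Theta(n)$ interventions and an MEC of size $2^{\Theta(n^2)}$. Any diverging number of randomly hidden variables makes the number of interventions and the log-size asymptotically as large as they can be for any graph (Theorem~\ref{thm:const}).
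\end{enumerate}
Thus density, which makes fully observed random DAGs easy to identify, has the opposite effect once variables are hidden. Proofs of the lemmas are in the appendix.

\textbf{Related Work:} The study of typical MEC sizes began with the enumeration of \citet{gp}. Besides \citet{katz}, there are asymptotic results for uniformly random DAGs \citep{ss}, for sparse random DAGs \citep{jahn} and for preferential attachment graphs \citep{engel}, all with every variable observed. The closest result with confounding is due to \citet{jahn}. They show that a uniformly random acyclic directed mixed graph has $2^{\Omega(n^2)}$ equivalent mixed graphs. Their construction adds and deletes redundant edges, which does not change the MAG, and they leave open whether classes of MAGs are smaller. We show that they need not be when the MAG comes from a random DAG. Algorithms for choosing or using interventions in the presence of hidden variables have been given for arbitrary graphs \citep{ksb,kjsb,hou}. We know of no earlier threshold or limit theorem for the quantities studied here.

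Our graphical arguments build on districts \citep{tp,richardson}, on the mark changes of \citet{zs}, and on the rules of \citet{smr} and \citet{ch} for inferring ancestry. Random order DAGs go back to \citet{be}, and \citet{pt} showed that the number of descendants of a vertex undergoes a transition at $\rho=\ln n/n$. That transition underlies the term $1$ in our threshold.

\section{Preliminaries and Definitions}

\subsection{Random Order DAG Model with Hidden Variables}

The DAG $G$ has vertex set $[n]$ and contains each edge $i\to j$ with $i<j$ independently with probability $\rho$. Each vertex is placed in the hidden set $H$ independently with probability $q$. The observed set is $O=[n]\setminus H$, and $N=|O|$. The order of the vertices is not available to the learner. Both $\rho$ and $q$ may depend on $n$, and we always assume $\rho,q\le1-\eta$ for a constant $\eta>0$. We write
\[
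d=n\rho,\qquad \lambda=nq\ln\frac1{1-\rho}.
\]
For small $\rho$, the parameter $\lambda\sim qd$ is the expected number of hidden parents of the last vertex. ``Whp'' means with probability tending to $1$, and limits of random quantities are in probability.

We write $\Pa$ and $\An$ for parents and ancestors, and count a vertex as its own ancestor. We write $x\hto y$ if there is a directed path from $x$ to $y\neq x$ whose interior vertices, if any, are all hidden.

\subsection{Markov Equivalence}

Two DAGs with the same observed set, and any hidden vertices, are \emph{equivalent} if they have the same d-separations among observed vertices. The MAG $M$ of $G$ has vertex set $O$. Two vertices are \emph{adjacent} in $M$ if no subset of $O$ d-separates them. Their edge is $x\to y$ if $x\in\An(y)$, and $x\leftrightarrow y$ if neither is an ancestor of the other. The MAG has the same ancestor relation on $O$ as $G$, and its m-separations are the d-separations of $G$ on $O$. Every MAG without undirected edges arises from a DAG in this way \citep{rs}. We do not consider selection bias.

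The MEC of $G$ is the set of MAGs of DAGs equivalent to $G$. They all have the same adjacencies. The PAG shows each arrowhead or tail that is common to the whole class, and shows a circle otherwise. So $i\to j$ in the PAG says that $i$ causes $j$, the edge $i\cto j$ says only that $j$ does not cause $i$, and $i\cc j$ says neither.

\subsection{Interventional Markov Equivalence}

For $v\in O$, let $G^{(v)}$ be $G$ with the edges into $v$ removed. Following \citet{hb} and \citet{katz}, we call $G$ and $G'$ \emph{$I$-equivalent}, for $I\subseteq O$, if they are equivalent and $G^{(v)}$ is equivalent to $G'^{(v)}$ for every $v\in I$. The set $I$ \emph{identifies} $G$ if every DAG that is $I$-equivalent to $G$ has the MAG $M$.

An intervention on $v$ reveals the observed descendants of $v$, since these are the vertices d-connected to $v$ in $G^{(v)}$ given the empty set. In particular, $O$ identifies $G$.

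\subsection{Metrics of Interest}

\begin{enumerate}[itemsep=-2pt]
\item $I_n$ is the smallest size of a set that identifies $G$.
\item $L_n$ is the size of the MEC of $G$.
\item $F_n$ is the fraction of \emph{true edges}, that is, edges $i\to j$ of $G$ with $i,j\in O$, that appear as $i\to j$ in the PAG.
\end{enumerate}
A member of the MEC is determined by its ancestor relation. There are $2^{(1/4+o(1))k^2}$ partial orders on $k$ points \citep{kr}. Hence every graph satisfies
\begin{equation}\label{eq:worst}
I_n\le N,\qquad \log_2L_n\le(1/4+o(1))N^2 .
\end{equation}

\section{Main Results}

\begin{theorem}\label{thm:sparse}
Fix $q\in(0,1)$ and let $c_*=\min\{1,1/(2q)\}$. Suppose that $d\to\infty$ and $d/\ln n\to c\in[0,\infty]$.
\begin{enumerate}[label=(\alph*),itemsep=-2pt]
\item If $c<c_*$, then $I_n/N\to0$ and $F_n\to1$.
\item If $c>c_*$, then $I_n/N\to1$, and whp $F_n$ is bounded away from $1$.
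\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:phase}
Suppose that $d/\ln n\to\infty$, that $\rho=n^{-\alpha+o(1)}$ with $\alpha\in[0,1]$, and that $\lambda/\ln n\to\gamma\in(0,\infty]$. Let
\[
a=\min\Big\{1,\frac{1-\alpha}{\gamma}\Big\},\quad
b=\min\Big\{1,\frac{\alpha}{2\gamma}\Big\},\quad
g=\min\Big\{1,\frac1\gamma\Big\},\quad m=\min\{a,b\}.
\]
Whp all but a fraction $o(1)$ of the true edges $i\to j$ appear in the PAG as
\[
\begin{cases}
i\to j&\text{if } i<an\text{ and } j<bn,\\
i\cc j&\text{if } i>gn,\\
i\cto j&\text{otherwise.}
\end{cases}
\]
Moreover,
\[
F_n\to m(2b-m),\qquad \frac{\log_2L_n}{N^2}\to\frac{(1-m)^2}{4},\qquad \frac{I_n}{N}\to1 .
\]
\end{theorem}

In parts (a) and (b) of the next theorem the hidden set is deterministic. In all parts, the competing graphs may have any number of hidden vertices.

\begin{theorem}\label{thm:const}
Fix $\rho\in(0,1)$.
\begin{enumerate}[label=(\alph*),itemsep=-2pt]
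\item If $H=\emptyset$, then $\E[I_n]$ and $\E[\log_2L_n]$ are bounded.
\item If $H=\{h\}$ with $n-h=\Omega(n)$, then whp $I_n=\Theta(n)$ and $\log_2L_n=\Theta(n^2)$.
\item If $H$ is random and $nq\to\infty$, then $I_n/N\to1$, $(\log_2L_n)/N^2\to1/4$ and $F_n\to0$.
\end{enumerate}
\end{theorem}

The proofs have three steps. a) We express equivalence through the components that hidden vertices create inside ancestral sets (Section~\ref{sec:blocks}). b) We show that when a vertex shares a component with one of its effects, equivalent graphs with other ancestor relations can be built (Section~\ref{sec:equiv}). c) We analyze the components as a percolation problem. They are small or just emerging at logarithmic degree (Section~\ref{sec:log}). At larger degree one of them takes over, and the PAG depends on the few vertices that it misses (Section~\ref{sec:large}). Theorem~\ref{thm:const} is proved in Section~\ref{sec:const}.

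Whenever $H$ is random we have $nq\to\infty$. By the inequalities of Kolmogorov and Chernoff, whp
\begin{equation}\label{eq:H}
\big||H\cap[x]|-qx\big|\le(qn)^{2/3}\quad\text{for all }x\le n,
\end{equation}
and at least a fraction $\eta/2$ of every interval of length at least $\ell:=\lceil\ln^2n\rceil$ is observed. We condition on such an $H$. The points $(i/n,j/n)$ of the true edges then become uniformly distributed on the triangle $0<s<t<1$. Also, any $o(n)$ vertices meet only a fraction $o(1)$ of the true edges, by Cauchy--Schwarz, because the squared degrees have expected sum $O(nd^2)$.

\subsection{Districts and Blocks}\label{sec:blocks}

An \emph{ancestral set} is a set $A=\An(Q)$ with $Q\subseteq O$. Its \emph{districts} are the connected components of the undirected graph on $A$ formed by the edges out of hidden vertices. The \emph{block} of a district $D$ is $O\cap(D\cup\Pa(D))$. For $y\in O$, let $D(y)$ be the district of $y$ in $\An(y)$. It contains
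\[
T(y)=\{y\}\cup\{h\in H: h\hto y\}.
\]
The following lemma is a form of the criterion of \citet{richardson}.

\begin{lemma}\label{lem:block}
Let $x,y\in O$ be distinct and let $Z\subseteq O\setminus\{x,y\}$.
\begin{enumerate}[label=(\alph*),itemsep=-2pt]
\item $Z$ d-separates $x$ and $y$ if and only if it separates them in the undirected graph obtained by making each block of $\An(\{x,y\}\cup Z)$ a clique.
\item The vertices $x$ and $y$ are adjacent in $M$ if and only if they share a block of $\An(\{x,y\})$. If $y\notin\An(x)$, this can only be the block of the district of $y$.
\end{enumerate}
\end{lemma}

\subsection{Equivalence Lemmas}\label{sec:equiv}

The lemmas of this section are deterministic. Call a pair $(i,y)$ of observed vertices \emph{confounded} if $i\hto y$, no directed path from $i$ to $y$ has an observed interior vertex, and $i\in D(y)$. Call it \emph{robustly confounded} if, in addition, $i\in D(y)$ holds in $G^{(v)}$ for every $v\in O\setminus\{i,y\}$.

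\begin{lemma}\label{lem:twin}
If $(i,y)$ is confounded, then the edge between $i$ and $y$ has a circle at $i$ in the PAG. If $(i,y)$ is robustly confounded, then every set that identifies $G$ contains $i$.
\end{lemma}

Call $C\subseteq[n]$ \emph{cohesive} if, for every ancestral set $A$, the set $C\cap A$ lies in one district of $A$. Call $j\in O$ \emph{saturated} if $\An(j)\subseteq D(j)\cup\Pa(D(j))$.

\begin{lemma}\label{lem:sinks}
Let $C$ be cohesive, and let $S\subseteq C\cap O$ consist of vertices whose children all lie in $C$. In some member of the MEC, no vertex of $S$ has a child. If $X,Y\subseteq S$ are disjoint and $X\subseteq\An(y)$ for all $y\in Y$, then $L_n\ge2^{|X||Y|}$.
\end{lemma}

\begin{lemma}\label{lem:sources}
Let $S$ be a set of saturated vertices that are pairwise adjacent in $M$. In some member of the MEC, no vertex of $S$ has a parent. If $X,Y\subseteq S$ are disjoint and $X\subseteq\An(y)$ for all $y\in Y$, then $L_n\ge2^{|X||Y|}$.
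\end{lemma}

\begin{lemma}\label{lem:suffix}
Suppose that every vertex of $W=O\cap[k,n]$ is adjacent in $M$ to all other observed vertices. Then $i\cc j$ in the PAG for all distinct $i,j\in W$.
\end{lemma}

\subsection{Bounds at Logarithmic Degree}\label{sec:log}

In this section the assumptions of Theorem~\ref{thm:sparse} are in force.

\begin{lemma}\label{lem:sub}
If $c<c_*$, there is a constant $r$ such that whp:
\begin{enumerate}[label=(\alph*),itemsep=-2pt]
\item for all $x,z\in O$ with $x\notin D(z)$, fewer than $r$ observed parents of $x$ in $G$ are adjacent to $z$ in $M$;
\item only $o(n)$ vertices $i\in O$ satisfy $i\hto z$ and $i\in D(z)$ for some $z\in O$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:super}
If $c_*<c<\infty$, then whp:
\begin{enumerate}[label=(\alph*),itemsep=-2pt]
\item for all but $o(n)$ vertices $i\in O$ there is a robustly confounded pair $(i,y)$;
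\item the fraction of true edges that are confounded pairs is bounded away from $0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
(a) Let $J$ consist of the vertices counted in Lemma~\ref{lem:sub}(b) and the observed vertices with at most $r$ observed parents. Since $d\to\infty$, whp $|J|=o(n)$. By Lemma~\ref{lem:sub}(a), if $x\in O\setminus J$ and $x\notin D(z)$, then $x$ has an observed parent $y\ne z$ that is not adjacent to $z$.

Fix $x\in O\setminus J$. If the edge of $M$ between $z$ and $x$ has an arrowhead at $x$, then $x\notin\An(z)$, so $x\notin D(z)$. With $y$ as above, $(y,x,z)$ is an unshielded collider. By Property~\ref{p:collider} in Appendix~\ref{app:rules}, every arrowhead at $x$ is therefore common to the MEC. Next let $x\hto z$ with $z\in O$. Again $x\notin D(z)$, and now $(y,x,z)$ is an unshielded non-collider. As the arrowhead at $x$ on the edge from $y$ is common to the MEC, so is the edge $x\to z$. This proves $F_n\to1$.

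Now let $G'$ be $J$-equivalent to $G$, with MAG $M'$. The vertices of $J$ have the same observed descendants in both DAGs. With the previous paragraph, this shows that every arrowhead of $M$ is in $M'$, and that $x$ is an ancestor of $z$ in $G'$ whenever $x,z\in O$ and $x\hto z$ in $G$. By transitivity, every tail of $M$ is in $M'$. So $M'=M$ and $I_n\le|J|$.

(b) For $c<\infty$, combine Lemmas~\ref{lem:twin} and~\ref{lem:super}. For $c=\infty$, pass to subsequences along which $\alpha$ exists and apply Theorem~\ref{thm:phase} with $\gamma=\infty$.
\end{proof}

\subsection{Bounds at Larger Degree}\label{sec:large}

Fix a small $\delta>0$. Call a vertex $v$ \emph{anchored} if it has a hidden parent $h\le v-3\delta n$. The next two lemmas assume only that $d/\ln n\to\infty$ and $\lambda\to\infty$.

\begin{lemma}\label{lem:anchor}
Whp $x\in\An(y)$ whenever $y-x\ge\delta n$. Whp the anchored vertices form a cohesive set in $G$, and for every $v\in O$, those other than $v$ form a cohesive set in $G^{(v)}$.
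\end{lemma}

In particular, observed anchored vertices are pairwise adjacent in $M$.

\begin{lemma}\label{lem:lost}
For constants $s,t$, the following hold whp.
\begin{enumerate}[label=(\alph*),itemsep=-2pt]
\item $I_n\ge N-6\delta n-o(n)$.
\item If $de^{-\lambda(s-4\delta)}\to0$, then all but $o(n)$ observed $i\ge sn$ are anchored and have only anchored children.
\item If $e^{-2\lambda(t-6\delta)}/\rho\to0$, then all but $o(n)$ observed $j\ge tn$ are anchored and saturated.
\item If $ne^{-\lambda(s-4\delta)}\to0$, then every observed $j\ge(s+2\delta)n$ is adjacent in $M$ to all other observed vertices.
\end{enumerate}
\end{lemma}

The conditions in (b), (c) and (d) give the three thresholds $a$, $b$ and $g$. The next lemma provides the matching identification results.

\begin{lemma}\label{lem:kept}
Under the assumptions of Theorem~\ref{thm:phase}, with $\gamma<\infty$ and $\delta<g/3$, whp:
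\begin{enumerate}[label=(\alph*),itemsep=-2pt]
\item if $i,j\in O$, $i\le(g-2\delta)n$ and $j\ge i+3\delta n$, then $j$ is an ancestor of $i$ in no member of the MEC;
\item for all but $o(n)$ observed $j\in[5\delta n,(b-\delta)n]$, every observed $i\in[4\delta n,(a-2\delta)n]$ with $i\le j-2\delta n$ is an ancestor of $j$ in every member of the MEC.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
If $a<1$, Lemma~\ref{lem:lost}(b) applies with $s=a+5\delta$. If $b<1$, part (c) applies with $t=b+7\delta$. If $g<1$, part (d) applies with $s=g+5\delta$. Hence the following hold for all but a fraction $O(\delta)$ of the true edges $i\to j$.
\begin{itemize}[itemsep=-2pt]
\item The mark at $i$ is a tail if $i<an$ and $j<bn$, by Lemma~\ref{lem:kept}(b). It is a circle if $i\ge an$, by Lemma~\ref{lem:sinks}, or if $j\ge bn$, by Lemma~\ref{lem:sources}.
\item The mark at $j$ is an arrowhead if $i\le gn$, by Lemma~\ref{lem:kept}(a). It is a circle if $i>gn$, by Lemma~\ref{lem:suffix}.
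\end{itemize}
When $\gamma=\infty$ we have $a=b=g=0$, and Lemma~\ref{lem:kept} is not needed. Since $a\le g$ and $\delta$ is arbitrary, this gives the description of the PAG. The region $\{0<s<t<b,\ s<a\}$ occupies a fraction $m(2b-m)$ of the triangle, which gives the limit of $F_n$. The limit of $I_n/N$ is Lemma~\ref{lem:lost}(a).

For the lower bound on $L_n$, assume $m<1$. Let $S$ be the set given by Lemma~\ref{lem:lost}(b) if $m=a$, and by Lemma~\ref{lem:lost}(c) otherwise. Put $X=S\cap[1,\frac{1+m}2n-\delta n]$ and $Y=S\cap(\frac{1+m}2n,n]$. By Lemma~\ref{lem:anchor}, $X\subseteq\An(y)$ for all $y\in Y$. Lemma~\ref{lem:sinks} or~\ref{lem:sources} gives $\log_2L_n\ge((1-m)^2/4-O(\delta))N^2$.

For the upper bound, the case $m=0$ is \eqref{eq:worst}. Otherwise Lemma~\ref{lem:kept}(b) gives a set $B\subseteq O$ of size $(m-O(\delta))N$ such that, in every member of the MEC, $i$ is an ancestor of $j$ whenever $i,j\in B$ and $j-i\ge2\delta n$. In any member, the ancestors of a vertex within $B$ are then determined by the largest of them and by a subset of the $2\delta n$ preceding positions. This leaves at most $(n+1)2^{2\delta n}$ possibilities, and the same holds for its descendants within $B$. The rest of the ancestor relation is a partial order on $O\setminus B$. Therefore $\log_2L_n\le(N-|B|)^2/4+O(\delta n^2)$.
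\end{proof}

\section{Results at Constant Density}\label{sec:const}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
(a) Here $M=G$. An edge $x\to u$ is common to the MEC if $x$ has two non-adjacent parents, one of which is not adjacent to $u$. Disjoint pairs of vertices below $x$ have this property independently, each with probability at least $\rho^2(1-\rho)^2$. So, except with probability $ue^{-\Omega(u)}$, all edges $x\to u$ with $x\ge u/2$ are common to the MEC.

In the same way, except with probability $ue^{-\Omega(u)}$, each $x<u/2$ has two non-adjacent children in $[u/2,u)$ that are both parents of $u$. They form an unshielded non-collider with $x$. In each member of the MEC, $x$ is then a parent of one of them, and hence an ancestor of $u$. The number $X$ of edges that are not common to the MEC thus has expectation at most $\sum_uu^2e^{-\Omega(u)}=O(1)$. Finally, $L_n\le3^X$ and $I_n\le2X$.

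(b) The upper bounds are \eqref{eq:worst}. If $h\to i$, $h\to i+1$ and $i\to i+1$, then $(i,i+1)$ is robustly confounded. For $h<i<n$ these events have probability $\rho^3$, and non-consecutive ones are independent. Lemma~\ref{lem:twin} gives $I_n\ge(\rho^3-o(1))(n-h)$ whp.

Say that $z<j$ is \emph{attached} to $j$ if $z\to j$, or if $z\to u\to j$ for some child $u$ of $h$. For $j>h+\ell$, let $E_j$ be the event that $h\to j$ and that $j-1,\dots,j-\ell$ are all attached to $j$. By Harris' inequality,
\[
\Prob(E_j)\ge\kappa:=\rho\prod_{k\ge0}\big(1-(1-\rho)(1-\rho^3)^k\big)>0 .
\]
The event $E_j$ depends only on edges into $(j-\ell,j]$. By Chebyshev's inequality, $S=\{j:E_j\text{ holds}\}$ has size at least $(\kappa-o(1))(n-h)$ whp. A vertex $z\neq h$ below $j-\ell$ fails to be attached to $j$ with probability at most $(1-\rho^3)^{\ell-1}=n^{-\omega(1)}$. So whp every $j\in S$ has all earlier vertices attached to it. It is then saturated and has all earlier vertices as ancestors. The vertices of $S$ are pairwise adjacent, being children of $h$. Splitting $S$ into an earlier and a later half, Lemma~\ref{lem:sources} gives $\log_2L_n\ge\lfloor|S|^2/4\rfloor$.

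(c) We have $\lambda\to\infty$, so Lemma~\ref{lem:lost}(a) applies, and so does Lemma~\ref{lem:lost}(c) with $t=7\delta$. Conclude with Lemma~\ref{lem:sources} and \eqref{eq:worst}, as in the case $m=b=0$ of the proof of Theorem~\ref{thm:phase}.
\end{proof}

\section{Discussion of the Results}

The threshold of Theorem~\ref{thm:sparse} has two causes. When $d=c\ln n$ with $c<1$, a late vertex $y$ has about $n^c$ ancestors, and $T(y)$ has about $n^{qc}$ elements. Once $c>1$, the ancestors are numerous enough to contain a giant district. Once $qc>1/2$, the sets $T(y)$ of different vertices meet by the birthday paradox. Either event is enough to force almost all interventions. For $q\le1/2$ the first comes no later than the second, so hiding one percent of the variables gives the same threshold as hiding half of them.

Theorem~\ref{thm:phase} shows that the PAG orients almost all true edges exactly when $\gamma\le\min\{1-\alpha,\alpha/2\}$. This is also exactly when $\log_2L_n=o(n^2)$. The number of hidden parents that can be tolerated is greatest at average degree $n^{1/3}$. Even in that regime $I_n\sim N$, because a vanishing fraction of unoriented edges can meet almost every vertex.

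As in \citet{katz}, equivalence here refers to conditional independences. Parametric assumptions or other constraints on the distribution may identify more, and so may hard interventions on many variables at once \citep{ksb}. Soft interventions, represented by extra observed parents of their targets \citep{kjsb}, do not avoid our lower bounds on the number of targeted variables. The construction in Lemma~\ref{lem:twin} applies unchanged to the augmented graph whenever $i$ is not a target.

\section{Conclusion}

Without hidden variables, a dense random order DAG is nearly identified by observational data. With them, it is asymptotically as ambiguous as any graph can be. When a fixed fraction of the variables is hidden and the degree diverges, few interventions suffice below average degree $\min\{1,1/(2q)\}\ln n$, and almost all are needed above it. We have not determined the behavior inside the critical window, or the limits of $F_n$ and $(\log_2L_n)/N^2$ for finite $c>c_*$. These questions, and the effect of selection bias, remain open.

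\begin{thebibliography}{99}\small
\bibitem[Aizenman and Newman(1984)]{an} M.~Aizenman and C.~M.~Newman. Tree graph inequalities and critical behavior in percolation models. \emph{J. Stat. Phys.}, 36, 1984.
\bibitem[Barak and Erd\H{o}s(1984)]{be} A.~B.~Barak and P.~Erd\H{o}s. On the maximal number of strongly independent vertices in a random acyclic directed graph. \emph{SIAM J. Algebraic Discrete Methods}, 5, 1984.
\bibitem[Claassen and Heskes(2011)]{ch} T.~Claassen and T.~Heskes. A logical characterization of constraint-based causal discovery. \emph{UAI}, 2011.
\bibitem[Colombo et~al.(2012)]{colombo} D.~Colombo, M.~H.~Maathuis, M.~Kalisch and T.~S.~Richardson. Learning high-dimensional directed acyclic graphs with latent and selection variables. \emph{Ann. Statist.}, 40, 2012.
\bibitem[Engel and Schmid(2026)]{engel} R.~Engel and D.~Schmid. Markov equivalence class sizes of affine preferential attachment graphs. arXiv:2612.04250, 2026.
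\bibitem[Gillispie and Perlman(2001)]{gp} S.~B.~Gillispie and M.~D.~Perlman. Enumerating Markov equivalence classes of acyclic digraph models. \emph{UAI}, 2001.
\bibitem[Hauser and B\"uhlmann(2012)]{hb} A.~Hauser and P.~B\"uhlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. \emph{JMLR}, 13, 2012.
\bibitem[Hou et~al.(2026)]{hou} X.~Hou, K.~Park and H.~Li. Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856, 2026.
\bibitem[Jahn et~al.(2025)]{jahn} E.~Jahn, F.~Eberhardt and L.~J.~Schulman. Lower bounds on the size of Markov equivalence classes. \emph{UAI}, 2025. arXiv:2506.20933.
\bibitem[Janson(2018)]{janson} S.~Janson. Tail bounds for sums of geometric and exponential variables. \emph{Statist. Probab. Lett.}, 135, 2018.
\bibitem[Katz et~al.(2019)]{katz} D.~Katz, K.~Shanmugam, C.~Squires and C.~Uhler. Size of interventional Markov equivalence classes in random DAG models. \emph{AISTATS}, 2019. arXiv:1903.02054.
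\bibitem[Kleitman and Rothschild(1975)]{kr} D.~J.~Kleitman and B.~L.~Rothschild. Asymptotic enumeration of partial orders on a finite set. \emph{Trans. Amer. Math. Soc.}, 205, 1975.
\bibitem[Kocaoglu et~al.(2017)]{ksb} M.~Kocaoglu, K.~Shanmugam and E.~Bareinboim. Experimental design for learning causal graphs with latent variables. \emph{NeurIPS}, 2017.
\bibitem[Kocaoglu et~al.(2019)]{kjsb} M.~Kocaoglu, A.~Jaber, K.~Shanmugam and E.~Bareinboim. Characterization and learning of causal graphs with latent variables from soft interventions. \emph{NeurIPS}, 2019.
\bibitem[Lauritzen et~al.(1990)]{lauritzen} S.~L.~Lauritzen, A.~P.~Dawid, B.~N.~Larsen and H.-G.~Leimer. Independence properties of directed Markov fields. \emph{Networks}, 20, 1990.
\bibitem[Pittel and Tungol(2001)]{pt} B.~Pittel and R.~Tungol. A phase transition phenomenon in a random directed acyclic graph. \emph{Random Structures Algorithms}, 18, 2001.
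\bibitem[Richardson(2003)]{richardson} T.~Richardson. Markov properties for acyclic directed mixed graphs. \emph{Scand. J. Statist.}, 30, 2003.
\bibitem[Richardson and Spirtes(2002)]{rs} T.~Richardson and P.~Spirtes. Ancestral graph Markov models. \emph{Ann. Statist.}, 30, 2002.
\bibitem[Schmid and Sly(2022)]{ss} D.~Schmid and A.~Sly. On the number and size of Markov equivalence classes of random directed acyclic graphs. arXiv:2209.04395, 2022.
\bibitem[Spirtes et~al.(1999)]{smr} P.~Spirtes, C.~Meek and T.~Richardson. An algorithm for causal inference in the presence of latent variables and selection bias. In \emph{Computation, Causation, and Discovery}, 1999.
\bibitem[Tian and Pearl(2002)]{tp} J.~Tian and J.~Pearl. On the testable implications of causal models with hidden variables. \emph{UAI}, 2002.
\bibitem[Zhang(2008)]{zhang} J.~Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. \emph{Artificial Intelligence}, 172, 2008.
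\bibitem[Zhang and Spirtes(2005)]{zs} J.~Zhang and P.~Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. \emph{UAI}, 2005. arXiv:1207.1419.
\end{thebibliography}

\appendix

\section{Separation and Orientation Rules}\label{app:rules}

We use four known facts. A path $(x,y,z)$ in a MAG is \emph{unshielded} if $x$ and $z$ are not adjacent, and is a \emph{collider} if both edges have an arrowhead at $y$.

\begin{property}[{see \citealp[Proposition 1]{zs}}]\label{p:collider}
Equivalent MAGs have the same adjacencies and the same unshielded colliders.
\end{property}

\begin{property}[\citealp{lauritzen}]\label{p:moral}
A set $Z$ d-separates $x$ and $y$ if and only if it separates them in the moral graph of $A=\An(\{x,y\}\cup Z)$, in which each family $\{v\}\cup\Pa(v)$, $v\in A$, is made a clique.
\end{property}

\begin{property}[\citealp{smr,ch}]\label{p:rules}
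Let $Z$ d-separate $x$ and $y$. (a) If no proper subset of $Z$ does so, then $Z\subseteq\An(\{x,y\})$. (b) If $Z\cup\{v\}$ does not d-separate $x$ and $y$, then $v\notin\An(\{x,y\}\cup Z)$.
\end{property}

Both parts follow at once from Property~\ref{p:moral}. When all the vertices involved are observed, the conclusions hold in every equivalent DAG.

\begin{property}\label{p:mark}
Let $u\to j$ be an edge of a MAG and the only directed path from $u$ to $j$. Suppose that every $w\ne j$ joined to a parent $v$ of $j$ by an edge with an arrowhead at $v$ is adjacent to $j$. Then replacing $u\to j$ by $u\leftrightarrow j$ gives an equivalent MAG.
\end{property}

This is a special case of \citet[Lemma 1]{zs}. That lemma has two conditions besides uniqueness of the path. The first is that $w\to u$ implies $w\to j$, and that $w\leftrightarrow u$ implies $w\to j$ or $w\leftrightarrow j$. It holds because $w$ is adjacent to $j$ and the graph is ancestral. The second is that no discriminating path for $u$ ends with $u,j$. It holds because such a path starts with an edge from a vertex not adjacent to $j$ into a parent of $j$.

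\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:block}}

Within an ancestral set, the families containing a hidden vertex $h$ are those of $h$ and of its children. So two families are joined by a chain of families, with consecutive ones sharing a hidden vertex, exactly when they belong to vertices of one district. Hence two observed vertices are joined by a moral path with hidden interior exactly when they share a block. Part (a) now follows from Property~\ref{p:moral}.

If $x$ and $y$ share a block of $\An(\{x,y\})$, they share a block of every larger ancestral set, so nothing separates them. If they do not, the other observed vertices of $\An(\{x,y\})$ separate them. Finally, if $y\notin\An(x)$, then $y$ has no child in $\An(\{x,y\})$ and lies in only one block. \qed

\subsection{Proof of Lemma~\ref{lem:twin}}

Let $G^\circ$ have the same vertices as $G$, with an edge $x\to z$ exactly when $z\in O$ and $x\hto z$ in $G$. The two DAGs have the same sets $T(z)$ and the same relation $\hto$ on $O$. In either one, an ancestral set is the union of the sets $T(z)$ of its observed members, and its districts are obtained by merging those $T(z)$ that intersect. The block of a district consists of its observed members $z$ and all observed $x$ with $x\hto z$ for one of them. So $G^\circ$ is equivalent to $G$. Since $(G^\circ)^{(v)}=(G^{(v)})^\circ$, we may assume $G=G^\circ$. Then $i\to y$ is an edge, and it is the only directed path from $i$ to $y$.

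Construct $G'$ by adding a hidden vertex $i'$, redirecting all edges into $i$ so that they enter $i'$, adding $i'\to i$, and replacing $i\to y$ by $i'\to y$. In $G'$ the vertex $i$ is not an ancestor of $y$.

We claim that $G'$ is equivalent to $G$. Let $Q\subseteq O$ and $A=\An_G(Q)$. If $i\notin A$, nothing changes. Otherwise $\An_{G'}(Q)=A\cup\{i'\}$, except that $i$ drops out if $i\notin Q$ and $y$ is its only child in $A$. The vertex $i'$ joins the district of $i$. If $y\in A$, the edge $i'\to y$ connects the districts of $i$ and $y$, but these already coincide because $i\in D(y)$. So the blocks are unchanged, except that $i$ may be deleted. In that case $i\notin Q$, and in $G$ it lies in only one block. Deleting such a vertex does not affect the criterion of Lemma~\ref{lem:block}(a). This proves the claim and the first assertion.

If the pair is robustly confounded, the same argument applies to $G^{(v)}$ and $G'^{(v)}$ for $v\notin\{i,y\}$. It also applies for $v=y$, where neither graph has an edge into $y$. Thus $G'$ is $(O\setminus\{i\})$-equivalent to $G$ and has a different MAG. \qed

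\subsection{Proof of Lemma~\ref{lem:sinks}}

For $\Gamma\subseteq X\times Y$, construct $G_\Gamma$ as follows. Rename each $v\in S$ as $v'$ and declare it hidden. Add a new observed vertex $v$ with the edge $v'\to v$. Then add the edges $x\to y$, $(x,y)\in\Gamma$, between the new vertices.

Let $A=\An_G(Q)$ with $Q\subseteq O$. The ancestral set of $Q$ in $G_\Gamma$ consists of $A$, renamed, and the new copies of some vertices of $S\cap A$, including those of $S\cap Q$. Here we use $X\subseteq\An(y)$ for $y\in Y$. If $S\cap A=\emptyset$, nothing changes. Otherwise let $D$ be the district of $A$ that contains $C\cap A$. Each edge out of a newly hidden vertex goes from $D$ to $D$ or to a new copy. So the districts are unchanged, except that $D$ gains the copies. The blocks are unchanged, except that the block of $D$ loses some vertices of $S\setminus Q$. These lie in no other block, since their children are in $C$. By Lemma~\ref{lem:block}(a), $G_\Gamma$ is equivalent to $G$.

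In $G_\Gamma$, a vertex $x\in X$ is an ancestor of $y\in Y$ exactly when $(x,y)\in\Gamma$, so the MAGs are distinct. The choice $\Gamma=\emptyset$ gives the first assertion. \qed

\subsection{Proof of Lemma~\ref{lem:sources}}

Let $j$ be saturated, let $v$ be a parent of $j$ in $M$, and let $w\neq j$ be joined to $v$ in $M$ by an edge with an arrowhead at $v$. We first show that $w$ is adjacent to $j$. By Lemma~\ref{lem:block}(b), $w$ lies in the block of the district of $v$ in $\An(\{w,v\})$, and hence also in $\An(\{w,j\})$. If $v$ has a hidden parent, saturation puts that parent in $D(j)$. Then $v\in D(j)$, and $w$ shares a block with $j$. Otherwise the district of $v$ is $\{v\}$, so $w\in\Pa(v)\subseteq\An(j)$, and saturation puts $w$ in the block of $D(j)$. In both cases $w$ is adjacent to $j$.

Each pair in $X\times Y$ is a directed edge of $M$. Given $\Gamma\subseteq X\times Y$, we make bidirected all directed edges into $S$ that are not in $\Gamma$. We treat the vertices $j\in S$ in increasing order and, for each $j$, the edges $u\to j$ in decreasing order of $u$. We check Property~\ref{p:mark} at each step.

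Another directed path from $u$ to $j$ would end with an edge $u'\to j$, where $u'>u$. This edge has been kept, so $u'\in X$. But $u'$ has already been treated and $u'\notin Y$, so it has no parents. Hence there is no such path. Next, let an edge between $w\neq j$ and a current parent $v$ of $j$ have an arrowhead at $v$. If the arrowhead is present in $M$, then $w$ is adjacent to $j$ by the first paragraph. If not, it came from changing $v\to w$, so $w\in S$, and again $w$ is adjacent to $j$.

Each $\Gamma$ thus gives a different member of the MEC. The choice $\Gamma=\emptyset$ gives the first assertion. \qed

\subsection{Proof of Lemma~\ref{lem:suffix}}

Keep $M$ on $O\setminus W$, make all edges between $O\setminus W$ and $W$ bidirected, and direct the edges inside $W$ by any linear order. The result $M'$ is ancestral and has the adjacencies of $M$. Let $x,y$ be non-adjacent, so that $x,y\notin W$. If $Z$ contains some $w\in W$, the collider $(x,w,y)$ connects $x$ and $y$ given $Z$ in both graphs. Otherwise every connecting path lies in $\An(\{x,y\}\cup Z)\subseteq O\setminus W$, where the graphs agree. So $M'$ is a MAG equivalent to $M$. Taking an order and its reverse proves the lemma. \qed

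\subsection{A Growth Lemma}

We often explore ancestors by scanning a list of vertices in decreasing order and adding a vertex to the current set if it has a child there. A set of size $y$ then grows with probability $1-(1-\rho)^y$. The same holds for descendants, with an increasing scan. The following estimates are standard; compare \citet{pt} and \citet{janson}.

\begin{lemma}\label{lem:growth}
Let $(Y_t)$ start at $Y_0=k\geq1$ and increase by $0$ or $1$ at each step. Let $p_t$ be the conditional probability of an increase, given the past.
\begin{enumerate}[label=(\alph*),itemsep=-2pt]
\item If $k=1$ and $p_t\le\rho Y_t$, then $\E[Y_t^r]\le r!\,e^{r\rho t}$ for all integers $r\ge1$.
\item Suppose that $p_t\ge\beta(1-(1-\rho)^{Y_t})$. For an integer $K\ge k$, let $\mu=\beta^{-1}\big(K+(1+\ln(K/k))/\rho\big)$. For $\varepsilon\in(0,1]$ and $u\ge0$, the time to reach $K$ exceeds $(1+\varepsilon)\mu+u$ with probability at most $\exp\big(-\varepsilon\beta u(1-(1-\rho)^k)/2\big)$.
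\item There is a constant $K_0$ with the following property. If $U$ is a set of at least $K_0\ln n/\rho$ vertices between $x$ and $y>x$, then with probability at least $1-2n^{-5}$ the DAG $G$ has a directed path from $x$ to $y$ with interior in $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In one step, the expectation of $Y_t(Y_t+1)\cdots(Y_t+r-1)$ grows by a factor of at most $1+r\rho$.

(b) The time is dominated by a sum of independent geometric variables with parameters $\pi_y=\beta(1-(1-\rho)^y)$, $k\le y<K$. We have
\begin{equation}\label{eq:wait}
\frac1{1-(1-\rho)^y}\le1+\frac1{\rho y},
\end{equation}
so $\sum1/\pi_y\le\mu$. At $\xi=\varepsilon\pi_k/2$, the moment generating function of the $y$th variable is at most $(1-\xi/\pi_y)^{-1}\le\exp((1+\varepsilon)\xi/\pi_y)$. Apply Markov's inequality.

(c) Scan $U$ downward, starting from $\{y\}$. Apply (b) with $K=\lceil5\ln n/\rho\rceil$, $\varepsilon=\beta=1$ and $u=10\ln n/\rho$. The vertex $x$ has no child in a given set of $K$ later vertices with probability at most $n^{-5}$.
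\end{proof}

If $d/\ln n\to c\in(0,\infty)$ and $\beta=1-o(1)$, part (b) shows that for all constants $x,\varepsilon>0$, after $(x-o(1))n$ steps whp
\begin{equation}\label{eq:grow}
Y\ge\min\{1/\rho,\ kn^{cx-\varepsilon}\}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:sub}}

Choose $\varepsilon>0$ with $\max\{1,2q\}d\le(1-\varepsilon)\ln n$ for large $n$, and put $\sigma=n^{-\varepsilon/2}$. Let $\mathcal G$ be the event that
\[
|\An(z)\cap[x,z]|\le\ell e^{\rho(z-x)}\ \text{ for all }x\le z,\qquad
|T(x)|\le2\ell e^{q\rho x}\ \text{ for all }x\in O .
\]
It holds whp, by \eqref{eq:H} and Lemma~\ref{lem:growth}(a) with the moment of order $\lfloor\ln n\rfloor$. Put $w_x=2\ell\sqrt\rho\,e^{q\rho x}$, so that $w_x^2\le\sigma$ for large $n$. Cut $[n]$ into at most $d+1$ intervals of length at most $1/\rho$. On $\mathcal G$, summing over these intervals gives, for any $z,z'$,
\begin{equation}\label{eq:susc}
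\sum_{x\in O\cap\An(\{z,z'\})}w_x^2
=O\Big(\rho d\ell^3\max_{0\le x\le n}e^{\rho(n-x)+2q\rho x}\Big)\le\sigma .
\end{equation}

\textbf{A connection bound.} We consider a set $R\subseteq O$ and a set $E_0$ of possible edges, of one of two types:
\begin{enumerate}[label=(\roman*),itemsep=-2pt]
\item $R=\{x,z,y_1,\dots,y_r\}$ and $E_0=\{y_1\to x,\dots,y_r\to x\}$;
\item $R=\{i,z\}$ and $E_0$ is a directed path from $i$ to $z$ with hidden interior.
\end{enumerate}
Call two vertices \emph{linked} if they are joined by a path in $\An(R)$, each edge of which either leaves a hidden vertex, or leaves a vertex of $R$ and is not in $E_0$. We claim that, for fixed $k\ge2$ and distinct $x_1,\dots,x_k\in R$,
\begin{equation}\label{eq:link}
\Prob\big(\mathcal G\text{ and }x_1,\dots,x_k\text{ are all linked}\ \big|\ E_0\text{ is present}\big)=O_k(w_{x_1}\cdots w_{x_k}).
\end{equation}

Given that $E_0$ is present, build $A=\An(R)$ by scanning $v=n,\dots,1$. If $v\in R$, add it to $A$. If $v$ is hidden and has an outgoing edge in $E_0$, add it and call that edge its \emph{tree edge}. For any other $v$, test the possible edges from $v$ to the current set one at a time. At the first edge found, stop, add $v$, and call this its tree edge. Given the outcome of the scan, the untested pairs outside $E_0$ are edges independently with probability $\rho$. Call these edges \emph{spare}.

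The tree edges out of hidden vertices partition $A$ into clusters. Each cluster contains exactly one observed vertex $x$ and is a subset of $T(x)$. Call it $K_x$. The event $\mathcal G$ forces the outcome of the scan to satisfy $\sqrt\rho\,|K_x|\le w_x$ for all $x$ and, by \eqref{eq:susc}, $\sum_{x\in A\cap O}w_x^2\le\sigma$. Fix such an outcome. Distinct pairs of clusters are joined by spare edges independently, and $K_x$ is joined to $K_{x'}$ with probability at most $w_xw_{x'}$.

Every edge allowed in a link is spare or lies inside a cluster. So if $x_1,\dots,x_k$ are linked, their clusters are connected by spare edges. We now use a tree-graph bound in the manner of \citet{an}. Take a minimal tree of clusters connecting them. It has some number $s$ of further clusters, each of degree at least two. Since all weights are at most $1$, Cayley's formula bounds the probability that such a tree exists by
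\[
w_{x_1}\cdots w_{x_k}\sum_{s\ge0}(k+s)^{k+s-2}\frac{\sigma^s}{s!}
\le w_{x_1}\cdots w_{x_k}\sum_{s\ge0}(k+s)^{k-2}e^{k+s}\sigma^s .
\]
This proves \eqref{eq:link}.

\textbf{Part (a).} Suppose that $x\notin D(z)$ and that distinct observed parents $y_1,\dots,y_r$ of $x$ are adjacent to $z$. Use type (i), and let $y$ be one of the $y_k$. By Lemma~\ref{lem:block}(b), the later of $y$ and $z$ lies in a district $D$ of $\An(\{y,z\})$, and the earlier lies in $D\cup\Pa(D)$. We have $x\notin D$. Indeed, if $x\notin\An(z)$ then $x\notin\An(\{y,z\})$, and if $x\in\An(z)$ then $D=D(z)$. All edges of $E_0$ end at $x$, so $y$ is linked to $z$. Thus $y_1,\dots,y_r$ are all linked. By \eqref{eq:link} and a union bound, the probability that $\mathcal G$ holds and (a) fails is $O(n^{2+r}\rho^r\sigma^{r/2})$. This is $o(1)$ if $r>8/\varepsilon$.

\textbf{Part (b).} By \eqref{eq:H}, the expected number of paths from $i$ to $z$ with hidden interior is $\rho(1+\rho)^{|H\cap(i,z)|}=O(\rho e^{q\rho(z-i)})$. If $i\in D(z)$, then $i$ and $z$ are linked in type (ii). So the probability that $\mathcal G$ holds and $i$ is counted in (b) is at most
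\[
\sum_zO\big(\rho e^{q\rho(z-i)}w_iw_z\big)=O(\rho d\ell^2e^{2qd})=o(1).
\]
Markov's inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:super}}

For (a), we show that an observed $i=sn$ belongs to a robustly confounded pair $(i,y)$ whp. The estimates are uniform for $s$ in compact subsets of $(0,1)$, so Markov's inequality then gives (a). In the same way, for (b) it suffices to find an open set of positions $(s,t)$ at which a true edge is confounded whp, given that it is present.

\textbf{Case $c>1$.} Let $i=sn$ and $j=tn$ be observed, with $0<s<t<1$ and $ct>1$. Condition on the edges out of $i$, and suppose that they include $i\to j$. We claim that whp $i\in D(j)$ in $G^{(v)}$ for all $v\in O\setminus\{i,j\}$, and hence also in $G$.

Choose $\delta>0$ with $3\delta<s$ and $c(t-4\delta)>1$. Whp $i$ has a set $P_i$ of $k=\lceil\sqrt{\ln n}\rceil$ hidden parents in $(i-\delta n,i)$, and $j$ has such a set $P_j$ in $(j-\delta n,j)$. Fix these sets and $v$. The following steps use distinct possible edges, none of them into $v$, and each step fails with probability $n^{-\omega(1)}$.
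\begin{enumerate}[itemsep=-2pt]
\item Starting from $P_j$, scan $(2\delta n,j-\delta n]\setminus\{i,v\}$ downward. By Lemma~\ref{lem:growth}(b), we find at least $1/\rho$ ancestors of $j$.
\item Each vertex of $(\delta n,2\delta n]\setminus\{v\}$ has a child among them with probability at least $1-1/e$. We obtain a set $U$ of at least $\delta n/2$ ancestors of $j$ in this interval.
\item Join two vertices of $H\cap[\delta n]$ if they have a common child in $U$. Some component $K$ contains at least a third of these vertices. Otherwise there would be a cut with at least a third on each side and no vertex of $U$ with parents on both sides. For a given cut this has probability $(o(1))^{|U|}$, and there are at most $2^n$ cuts.
\item There are edges from $K$ to $P_i$ and from $K$ to $P_j$, since $(1-\rho)^{k|K|}=n^{-\omega(1)}$.
\end{enumerate}
Together these steps put $i$ in $D(j)$. A union bound over $v$ proves the claim.

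Now choose $t_1,t_2$ with $\max\{s,1/c\}<t_1<t_2<\min\{1,s+1/c\}$, and reveal the edges out of $i$. Whp there are at most $2d$ of them, and one ends at an observed $j\in(t_1n,t_2n)$. The expected number of other directed paths from $i$ to $j$ is at most $2d\rho(1+\rho)^{j-i}=o(1)$. So $(i,j)$ is robustly confounded whp, which proves (a). The same two estimates apply to any true edge with $ct>1$ and $c(t-s)<1$, which proves (b).

\textbf{Case $1/(2q)<c\le1$.} Let $\delta>0$ be small. Starting from $\{i\}$, scan the hidden vertices of $(\delta n,i)$ downward. Stop when the resulting set $T_0\subseteq T(i)$ has $\lceil n^{qcs-\delta}\rceil$ elements. Since $qc<1$, this happens whp by \eqref{eq:grow}. Let $S_2$ be the set of hidden vertices of $[\delta n]$ with a child in $T_0$. Its size is binomial with mean $\Omega(|T_0|\ln n)$, so whp $|S_2|\ge|T_0|$. So far only edges into $T_0$ have been revealed.

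Now scan $x>\delta n$ upward, revealing the parents of each $x\notin T_0$. Let $\Delta$ be the set of descendants of $i$ found so far. The sets $\Delta$ and $S_1$ are empty until the scan reaches $i$, when both become $\{i\}$. A hidden $x\notin T_0$ joins $S_1$ if it has a parent in $S_1$ and none in $\Delta\setminus S_1$. It joins $S_2$ if it has a parent in $S_2$ and none in $\Delta$. Thus every directed path from $i$ to a vertex of $S_1$ stays in $S_1$. The set $S_2$ is disjoint from $\Delta$, and each of its vertices is reached from $T(i)\cap H$ along hidden vertices.

The expected number of descendants of $i$ is at most $n^{c(1-s)+o(1)}$, so whp $\rho|\Delta|=o(1)$ throughout. While this holds, both sets grow as in Lemma~\ref{lem:growth}(b) with $\beta=1-o(1)$. By \eqref{eq:grow}, when the scan reaches $(1-\delta)n$, whp
\[
|S_1|\ge n^{qc(1-s)-\delta},\qquad |S_2|\ge\min\{1/\rho,\ n^{qc(1+s)-3\delta}\}.
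\]
Each of the $\Omega(n)$ remaining observed vertices $y$ has a parent in $S_1$, a parent in $S_2$ and no parent in $\Delta\setminus S_1$ with conditional probability
\[
\Omega\big(\rho|S_1|\min\{1,\rho|S_2|\}\big)\ge n^{-1+\min\{qc(1-s),\,2qc-1\}-4\delta-o(1)} .
\]
For small $\delta$, some $y$ succeeds whp. All directed paths from $i$ to this $y$ have hidden interior, and $T(i)\cap T(y)\ne\emptyset$. Interventions outside $\{i,y\}$ affect neither these paths nor the sets $T(i)$ and $T(y)$. So $(i,y)$ is robustly confounded, which proves (a).

For (b), take a true edge $i\to j$ with $1/(2qc)<s<t<1$. Whp it is the only directed path from $i$ to $j$, because $\rho(1+\rho)^{j-i}=o(1)$. For small $\delta$, \eqref{eq:grow} shows that whp $T(i)$ and $T(j)$ each have at least $n^{1/2+\delta}$ elements above $\delta n$. If these two sets of elements are disjoint, each hidden vertex of $[\delta n]$ has a child in both with probability at least $n^{-1+2\delta}$, independently. So whp $T(i)\cap T(j)\neq\emptyset$, and the edge is confounded. \qed

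\subsection{Proof of Lemma~\ref{lem:anchor}}

By Lemma~\ref{lem:growth}(c), whp for all $v,x,y$ with $y-x\ge\delta n$, there is a directed path from $x$ to $y$ whose interior avoids $v$. This gives the first assertion, also in $G^{(v)}$ when $y\ne v$.

Next we show that whp, for all $v$ and all integers $r\ge1$ with $(r+1)\delta\le1$, the vertices of $H\cap[r\delta n]$ are connected through common children in $(r\delta n,(r+1)\delta n]\setminus\{v\}$. Consider a cut of $H\cap[r\delta n]$ with sides of sizes $1\le k\le k'$. Put $f=(1-\rho)^k$ and $f'=(1-\rho)^{k'}\le f$. By \eqref{eq:H}, $f'\le e^{-\lambda\delta/3}\le1/4$ for large $n$, so $2f'\le\sqrt f$. A given later vertex fails to have parents on both sides with probability
\[
f+f'(1-f)\le f+2f'(1-\sqrt f)\le\sqrt f\le e^{-\rho k/2}.
\]
The total failure probability is at most $(n/\delta)\sum_{k\ge1}n^ke^{-\rho k(\delta n-2)/2}$, which is $o(1)$ since $d/\ln n\to\infty$.

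Now let $u\ne v$ be anchored, with hidden parent $h\le u-3\delta n$. Take the least $r$ with $h\le r\delta n$. Then $(r+1)\delta n\le u-\delta n$, so every ancestral set of $G^{(v)}$ that contains $u$ contains $[(r+1)\delta n]$. In such a set, $u$, $h$ and $\min H$ lie in one district. The same argument applies to $G$. \qed

\subsection{Proof of Lemma~\ref{lem:lost}}

Vertices are anchored independently. By \eqref{eq:H}, for large $n$,
\begin{equation}\label{eq:loose}
\Prob(v\text{ is not anchored})\le e^{-\lambda(v/n-4\delta)} .
\end{equation}
For (a)--(c), by Markov's inequality, it suffices to treat one vertex at a time.

(a) Let $i\in[5\delta n,(1-\delta)n]$ be observed, and let $y$ be its first observed proper descendant. Whp $y$ exists and $y\le i+\delta n$. No directed path from $i$ to $y$ has an observed interior vertex. The vertex $y$ is determined by the edges out of $[i,n]$, while anchoring of vertices up to $i+\delta n$ depends only on edges out of $[i-1]$. So whp $i$ and $y$ are both anchored, and the pair is robustly confounded by Lemma~\ref{lem:anchor}. Apply Lemma~\ref{lem:twin}.

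(b) Edges out of an observed $i$ are independent of anchoring. So the failure probability for $i$ is at most $(1+d)e^{-\lambda(s-4\delta)}=o(1)$.

(c) Put $\theta=e^{-\lambda(t-6\delta)}=o(1)$ and $W=(j-2\delta n,j]$. Each vertex of $W$ is unanchored with probability at most $\theta$, independently of the edges inside $W$. In particular $j$ is anchored whp. By Lemma~\ref{lem:anchor}, it suffices to show that whp every proper ancestor $z$ of $j$ is anchored or has an anchored child in $\An(j)$.

First let $z\le j-2\delta n$. The vertices of $(j-2\delta n,j-\delta n]$ are anchored children of $z$ independently, each with probability at least $\rho(1-\theta)$ by Harris' inequality. So whp every such $z$ has an anchored child in this interval, which lies in $\An(j)$.

For $z\in W$, explore $\An(j)$ downward from $j$. Suppose that the current set has size $y$ when $z$ is scanned. The number $B$ of children of $z$ in this set is binomial with parameters $y$ and $\rho$. The probability that $B\ge1$ and that $z$ and all these children are unanchored is at most
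\[
\theta\,\E[\theta^B\mathbf 1_{B\ge1}]\le\theta^2y\rho(1-\rho+\rho\theta)^{y-1}\le\theta^2y\rho(1-\rho/2)^{y-1}.
\]
By \eqref{eq:wait}, the expected number of steps spent at size $y$ is at most $1+1/(\rho y)$. The expected number of failures in $W$ is therefore at most
\[
\theta^2\sum_{y\ge1}(1+\rho y)(1-\rho/2)^{y-1}=6\theta^2/\rho=o(1).
\]

(d) By \eqref{eq:loose}, whp all vertices from $sn$ onward are anchored. Whp every earlier vertex has a child in $[sn,(s+\delta)n]$. For $j\ge(s+2\delta)n$ this child is an anchored ancestor of $j$, so it lies in $D(j)$. Apply Lemma~\ref{lem:block}(b). \qed

\subsection{Proof of Lemma~\ref{lem:kept}}

Call a vertex \emph{free} if it is observed and has no hidden parent. Observed vertices $v$ are free independently, with probability $n^{-\gamma v/n+o(1)}$, and this depends only on the edges out of $H$. If $u$ is free, then $\Pa(u)\subseteq O$, and $\Pa(u)$ d-separates $u$ from every earlier non-parent. Whp every $u>\delta n/2$ has an observed non-parent in $[\delta n/2]$, and every vertex has a child in every later interval of length $\delta n$. Write $x\prec y$ if $x$ is a proper ancestor of $y$ in every member of the MEC.

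\textbf{Part (a).} Whp, for every $i\le(g-2\delta)n$, there is a free $u\in(i+\delta n/2,i+\delta n]$, because the expected number of such vertices is at least $n^{\gamma\delta-o(1)}$. Let $y=i$ if $i\notin\Pa(u)$, and otherwise let $y<u$ be any observed non-parent of $u$. Let $y'$ be a child of $y$ in $(u,u+\delta n]$. By Lemma~\ref{lem:anchor}, both $u$ and $y'$ are proper ancestors of $j$. So there are directed paths from $u$ to $j$ and from $y$ to $j$ that avoid $\Pa(u)$. Their last vertices before $j$ are equal or are joined in the moral graph. Hence $\Pa(u)$ d-separates $y$ and $u$, while $\Pa(u)\cup\{j\}$ does not. Since $i\in\{y\}\cup\Pa(u)$, Property~\ref{p:rules}(b) gives (a).

\textbf{Part (b).} We may assume $a,b>0$, so that $0<\alpha<1$.

\emph{Step 1: whp $x\prec u$ for every free $u$ and every parent $x\ge4\delta n$ of $u$.}
Condition on $\Pa(u)$, and take an observed non-parent $y\le\delta n/2$. With probability $1-e^{-\Omega(n)}$ there are $\Omega(n)$ non-parents of $u$ between $y$ and $x$. By Lemma~\ref{lem:growth}(c), whp for all $u$ and $x$ there is a directed path from $y$ to $x$ whose interior avoids $\Pa(u)$. Every subset of $\Pa(u)$ that d-separates $y$ and $u$ must then contain $x$. Apply Property~\ref{p:rules}(a) to a minimal such subset. In each member of the MEC, $x$ is an ancestor of $y$ or of $u$. Part (a) excludes $y$.

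\emph{Step 2: whp $i\prec u$ for every observed $i\in[4\delta n,(a-2\delta)n]$ and every free $u\ge i+\delta n$.}
Condition on the edges out of $H$. Since $\gamma a\le1-\alpha$, whp each such interval $(i,i+\delta n)$ contains at least $n^{\alpha+\gamma\delta-o(1)}\gg\ln n/\rho$ free vertices. By Lemma~\ref{lem:growth}(c), whp there is a directed path from $i$ to $u$ with free interior, for all such $i$ and $u$. Apply Step 1 to each of its edges.

\emph{Step 3: for each observed $j\in[5\delta n,(b-\delta)n]$, whp there are free vertices $w<u$ in $(j-\delta n,j)$ such that $u$ is the only child of $w$ in $\An(j)$.}
Put $k=\lceil1/\rho\rceil$ and $\theta=n^{-\gamma(b-\delta/2)}$. Since $2\gamma b\le\alpha$, we have $\theta^2k\ge n^{\gamma\delta-o(1)}$. Every observed vertex below $j$ is free with probability at least $\theta$. Condition on the edges out of $H$. Whp every interval of $k$ vertices below $j$ contains $\Omega(\theta k)$ free vertices.

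Explore $\An(j)$ downward. By Lemma~\ref{lem:growth}(b), counting only the steps at observed vertices, whp the set reaches size $k$ within $\delta n/2$ positions. From that moment, scan two further intervals of length $k=o(n)$. During this time the set has at most $3k$ elements. Each free vertex of the first interval joins with conditional probability at least $1-1/e$, so whp $\Omega(\theta k)$ of them join. Each free $w$ in the second interval then has one of these as its only child in the set with conditional probability $\Omega(\theta k\rho(1-\rho)^{3k})=\Omega(\theta)$. There are $\Omega(\theta k)$ trials and $\theta^2k\to\infty$, so one succeeds whp.

\emph{Step 4: for $w$ and $u$ as in Step 3, we have $u\prec j$.}
The neighbors of $w$ in the moral graph of $\An(j)$ are $Z=(\Pa(w)\cup\Pa(u)\cup\{u\})\setminus\{w\}$. They are all observed and do not include $j$, so $Z$ d-separates $w$ and $j$. A directed path $w\to u\to\dots\to j$ meets $Z$ only in $u$. Hence every separating subset of $Z$ contains $u$. By Property~\ref{p:rules}(a), in each member of the MEC, $u$ is an ancestor of $w$ or of $j$. Step 1 gives $w\prec u$, which excludes $w$.

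By Markov's inequality, Step 3 succeeds for all but $o(n)$ vertices $j$. For these $j$, and for $i$ as in the statement, we have $u>j-\delta n\ge i+\delta n$. Steps 2 and 4 give $i\prec u\prec j$. \qed

\end{document}
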